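# Sharp Limits on Linear Improvements of Multivariate Local Linear Regression as the Dimension Grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multivariate local linear regression can be improved by combining neighbouring fits with signed coefficients. This paper determines exactly how much signed weights can achieve as the number $d$ of covariates grows. The setting is integrated squared error for periodic regression functions whose $k$-th derivative is bounded in Hilbert–Schmidt norm, with sample size $n$ satisfying $n^{1/d}\to\infty$. Among all linear smoothers whose weights have mean absolute sum at most $e^{bd}$, the best minimax efficiency tends to $\rho(b)^k$. Here $\rho$ is given by an explicit integral and increases strictly from zero to one. The same function gives the exact trade-off between the integrated risk and the worst pointwise risk of a linear smoother. For $k=2$, a continuous design density, and $n\to\infty$ before $d\to\infty$, combinations of local linear fits attain the bound. In that limit, with bandwidths of the usual order, the product-kernel local linear estimator and its tensor-product combinations have efficiency $O(d^{-2})$. Other coefficients with no larger absolute sum than those of Cheng and Peng reach 72%.

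*AMS subject classification:* 62G08; 62C20; 42B10

*Keywords.* Curse of dimensionality, linear smoother, local linear regression, Mellin transform, minimax efficiency, variance reduction.

## 1 Introduction

Much of the standing of local linear regression rests on its minimax properties at a point, established by Fan (1993) and Fan et al. (1997). Its asymptotic error can nevertheless be reduced by combining fits made at nearby points, as shown by Choi and Hall (1998) for the bias and by Cheng, Peng and Wu (2007) for the variance. Cheng and Peng (2006) observed that the variance reduction compounds over the covariates, and so is largest where the curse of dimensionality is worst. We ask how far this can go.

Consider the model

$$Y_i=m(X_i)+\nu^{1/2}(X_i)\,\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $X_i$ are i.i.d. with density $f$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The errors are i.i.d., independent of the design, with mean zero and variance one. Let $K(z)=\prod_{j}a_j^{-1}K_0(z_j/a_j)$, where $K_0$ is a bounded, compactly supported, symmetric density and $a_j>0$. Put $Z_i=(X_i-x)/h$, taking $X_i-x$ in $[-\frac12,\frac12)^d$, and $U_i=(1,Z_i^T)^T$. The local linear estimator is

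$$\widehat m(x)=(1,0,\dots,0)\,S_n(x)^{-1}\frac1{nh^d}\sum_iK(Z_i)U_iY_i,\qquad S_n(x)=\frac1{nh^d}\sum_iK(Z_i)U_iU_i^T; \tag{1.2}$$

see Ruppert and Wand (1994). To make its unconditional risk finite, we set it to zero when $S_n(x)$ has an eigenvalue below $1/n$. A *combination* is an estimator

$$\widetilde m(x)=\sum_{j=1}^Nc_j\,\widehat m(x+hz_j),\qquad \sum_jc_j=1,\quad\sum_jc_jz_j=0. \tag{1.3}$$

Method II of Cheng and Peng is a tensor product of three-point rules, or an average of such products. It divides the variance by as much as $(16/5)^d$. After the bandwidth is re-optimized, this is a gain in mean squared error of at most $(16/5)^4$. Some of its coefficients are negative, and

$$\sum_j|c_j|=\{(1+\sqrt2)/2\}^d\approx1.207^d .$$

Three questions follow. Can the gain be unbounded in $d$, uniformly over a smoothness class? Are exponentially large coefficients necessary? What is the best use of coefficients of a given size?

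We answer these questions for all linear smoothers. These include local polynomial, spline, kernel ridge and nearest neighbour estimators whose tuning does not depend on the responses. The absolute sum of the weights, which is assumed bounded in the consistency theorem of Stone (1977), turns out to determine the attainable efficiency exactly.

Without a restriction on the weights, the benchmark is the constant of Pinsker (1980). Its dependence on $d$ is that of the approximation numbers in Kühn, Sickel and Ullrich (2014), and we do not claim this endpoint as new. Recent work in growing dimension treats pointwise constants (Young, 2026), Pinsker constants on spheres (Lu et al., 2024) and rates for Lipschitz functions (Bizeul and Klartag, 2025). None of these considers the size of the weights. A conflict between accuracy and conditioning is known for univariate approximation from equispaced data (Platte, Trefethen and Kuijlaars, 2011). Gorbachev (2026) treats a different high-dimensional $L^1$ extremal problem, that of the Nikolskii constant.

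Two ideas in the proofs come from elsewhere. The transference from the torus to $\mathbb R^d$ is due to Jodeit (1970). Bounding a radial Mellin transform by harmonic measure in a strip is an idea we recall from work on the linear programming bound for sphere packing (OpenAI, 2026).

The main results are stated in Section 2, and the bandwidth is given in Section 3. Section 4 compares efficiencies, treats pointwise risk and discusses implementation. Section 5 contains the proofs.

## 2 Methodology

### 2.1 Linear Smoothers with a Weight Budget

Write $\|\nabla^km(x)\|^2=\sum_{i_1,\dots,i_k}\{\partial_{i_1}\cdots\partial_{i_k}m(x)\}^2$. For $k=2$ this is the squared Frobenius norm of the Hessian. Define

$$\mathcal H=\{m\in C^k(\mathbb T^d):\ \sup|m|\le Q,\ \sup\|\nabla^km\|\le Q\},$$

$$\mathcal S=\Big\{m\in C^k(\mathbb T^d):\ \int m^2\le Q^2,\ \int\|\nabla^km\|^2\le Q^2\Big\}.$$

A linear smoother has the form $\check m(x)=\sum_iw_i(x)Y_i$, where the weights are measurable functions of $x,X_1,\dots,X_n$. Its maximal risk over a class $\mathcal F$ and its total weight are

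$$R(\check m)=\sup_{m\in\mathcal F}\mathrm E\int(\check m-m)^2dx,\qquad \mathcal W(\check m)=\int\mathrm E\sum_i|w_i(x)|\,dx.$$

A local average has $\mathcal W=1$. We impose the budget $\mathcal W\le B$ and put $b=(\log B)/d$.

Let $\gamma$ be the even function with $\gamma(0)=0$ and

$$\gamma(\tau)=\tfrac14\log(1+\tau^2)+\tfrac\tau2\arctan(1/\tau),\qquad\tau>0.$$

Since $\gamma'(\tau)=\frac12\arctan(1/\tau)$, it is concave and increasing on $(0,\infty)$, with slope at most $\pi/4$. Let $\tau_b>0$ solve $\gamma(\tau_b)=b$, and define

$$\rho(b)=\exp\Big\{-4\int_{\tau_b}^\infty\frac{\arctan(1/\tau)}{e^{2\pi\tau}-1}\,d\tau\Big\},\qquad\rho(\infty)=1. \tag{2.1}$$

Finally, put

$$\lambda_n=\frac{2\pi d}{e}\,n^{2/(d+2k)},\qquad R^*=Q^2\lambda_n^{-k},\qquad\mathrm{Eff}(\check m)=R^*/R(\check m).$$

We use the following conditions.

(A1) The integer $k\ge1$ and the radius $Q>0$ are fixed, and $\mathcal H\subset\mathcal F\subset\mathcal S$.

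(A2) The functions $f$ and $\nu$ lie between two positive constants that do not depend on $d$ or $n$.

(A3) As $d\to\infty$, we have $B\to\infty$ and $\min(1,b)\,n^{2/d}\to\infty$. The value $B=\infty$ is allowed.

For fixed $b>0$, condition (A3) says only that the usual rate $n^{-2k/(d+2k)}$ tends to zero.

**Theorem 1.** Under (A1)–(A3),

$$\inf\{R(\check m):\ \check m\text{ linear},\ \mathcal W(\check m)\le B\}=\{1+o(1)\}\,\frac{R^*}{\rho(b)^k}. \tag{2.2}$$

The upper bound is attained by a kernel estimator that uses $f$. The lower bound holds for every design, random or fixed. If $\mathcal F=\mathcal S$ and the errors in (1.1) are normal, the infimum of $R$ over all estimators is $\{1+o(1)\}R^*$.

Thus the best efficiency within the budget is asymptotically $\rho(b)^k$. Substituting $\arctan(1/\tau)=\pi/2-\arctan\tau$ in (2.1) gives

$$\rho(b)=(1-e^{-2\pi\tau_b})\exp\Big\{4\int_{\tau_b}^\infty\frac{\arctan\tau}{e^{2\pi\tau}-1}d\tau\Big\}\sim\frac{4e^2}{\pi}\,b\qquad(b\to0). \tag{2.3}$$

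Here we used $\tau_b\sim4b/\pi$ and Binet's formula, by which the integral over $(0,\infty)$ is $\frac12-\frac14\log2\pi$. When $\log B=o(d)$, the right side of (2.2) therefore becomes

$$\{1+o(1)\}\,Q^2\,(8e\log B)^{-k}\,n^{-2k/(d+2k)}.$$

So the efficiency of a linear smoother can stay away from zero only if its total weight is exponential in $d$. It can tend to one only if the total weight is superexponential.

### 2.2 Combinations of Local Linear Estimators

The bound can also be attained in the form (1.3), without knowledge of $f$. In the next theorem $n\to\infty$ with $d$ fixed, the bandwidth $h$ is a constant multiple of $n^{-1/(d+4)}$, and $a_j$, $c_j$, $z_j$, $N$ do not depend on $n$. Call a combination a *tensor product* if the signed measure $\sum_jc_j\delta_{z_j}$ is a product of $d$ signed measures on the line. Examples are $\widehat m$ itself and the estimators $\widetilde m_r$ and $\bar m$ of Cheng and Peng (2006).

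**Theorem 2.** Assume (A1) with $k=2$ and (A2), and let $f$ be continuous.

(i) Let $B=B_d\to\infty$ and $\epsilon>0$. For all large $d$, some combination with $\sum|c_j|\le B$ satisfies

$$\liminf_{n\to\infty}\mathrm{Eff}(\widetilde m)\ge(1-\epsilon)\rho(b)^2,$$

and every such combination satisfies $\limsup_{n\to\infty}\mathrm{Eff}(\widetilde m)\le(1+\epsilon)\rho(b)^2$.

(ii) Every tensor-product combination satisfies $\limsup_{n\to\infty}\mathrm{Eff}(\widetilde m)\le Cd^{-2}$, where $C$ depends only on $Q$ and the constants in (A2).

## 3 Bandwidth Selection

For a radial kernel $L$ on $\mathbb R^d$, write $\int L(x)e^{i\xi^Tx}dx=\ell(|\xi|^2)$. Given $\epsilon\in(0,1)$, Lemma 4 constructs a kernel within the budget such that

$$|1-\ell(u)|\le(1+\epsilon)u^{k/2},\qquad|\ell(u)|\le2\min\{1,(V/u)^{d/4+1}\}, \tag{3.1}$$

with $V=(1+\epsilon)/\rho(b)$. The first inequality controls the bias and the second the variance. The estimator is

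$$\check m_L(x)=\frac1n\sum_i\frac{Y_i}{f(X_i)}\sum_{p\in\mathbb Z^d}h^{-d}L\Big(\frac{X_i-x+p}{h}\Big),\qquad h^2=\frac{V}{(1-\epsilon)\lambda_n}. \tag{3.2}$$

We show in Section 5 that, if $n^{1/d}\to\infty$, any integrable kernel satisfying (3.1) with some $V\ge1$ gives

$$R(\check m_L)\le\{(1+\epsilon)^2(1-\epsilon)^{-k}V^k+o(1)\}\,R^*. \tag{3.3}$$

The bandwidth in (3.2) does not involve $Q$, $\nu$ or $f$. Enlarging $h$ by a fixed proportion reduces the variance exponentially in $d$, and this absorbs those constants.

## 4 Comparisons

### 4.1 Relative Efficiencies

Table 1 gives rounded values computed from (2.3).

Table 1: The best limiting efficiency $\rho(b)^k$ with total weight $B=e^{bd}$.

| $B^{1/d}$ | 1.05 | 1.10 | $(1+\sqrt2)/2$ | 1.5 | 2 |
|---|---|---|---|---|---|
| $k=1$ | 0.37 | 0.60 | 0.85 | 0.990 | 0.9999 |
| $k=2$ | 0.14 | 0.36 | 0.72 | 0.979 | 0.9999 |

The coefficients of Cheng and Peng are thus large enough for an efficiency of 72%. It is their product structure that forces the efficiency to zero. By Theorem 2, the best combination of that size has maximal risk smaller than theirs, and than that of $\widehat m$, by a factor of at least $cd^2$ for some $c>0$. In terms of sample size this is a factor of at least $(cd^2)^{(d+4)/4}$.

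For a fixed $m$, the Method II estimators have equal local and global relative efficiencies. In the minimax sense the two criteria conflict, and $\rho$ describes the conflict exactly. Let

$$P(\check m)=\sup_x\sup_{m\in\mathcal H}\mathrm E\{\check m(x)-m(x)\}^2 .$$

**Theorem 3.** Assume (A1) and (A2). Fix $b\in(0,\infty)$, and let $d\to\infty$ and $n^{1/d}\to\infty$. Then

$$\inf\{R(\check m):\ \check m\text{ linear},\ P(\check m)\le e^{2bd}n^{-2k/(d+2k)}\}=\{1+o(1)\}\,\frac{R^*}{\rho(b)^k}.$$

The smoothers here may use $f$, and no bound is placed on their weights. In particular, a linear smoother that attains the pointwise rate up to a subexponential factor in $d$ has global efficiency tending to zero.

### 4.2 Implementation

The optimal kernel is given by a one-dimensional contour integral; see (5.8). Theorem 2 does not bound the number $N$ of shifted fits needed to approximate it.

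When there is no budget, a simple alternative is to combine bandwidths, in the manner of Schucany and Sommers (1977). Take $N=2r-1$ with $N/d\to\infty$, and set

$$\ell(u)=\Pr\{\mathrm{Bin}(N,2^{-u})\ge r\}=\sum_{j=r}^N(-1)^{j-r}\binom{j-1}{r-1}\binom Nj2^{-ju}.$$

Then (3.2) is a linear combination of $r$ Gaussian kernel estimates at the point $x$ itself.

Put $\theta(u)=4\cdot2^{-u}(1-2^{-u})$. Chernoff's bound gives $1-\ell\le\theta^{N/2}$ for $u<1$ and $\ell\le\theta^{N/2}$ for $u>1$. Outside any neighbourhood of $u=1$, the function $\theta$ is bounded away from one, and always $\theta(u)\le\min(3u,4\cdot2^{-u})$. Hence (3.1) holds with $V=1+\epsilon$ for large $d$. By (3.3), the efficiency tends to one if $\epsilon\to0$ slowly. For example, $r\approx d\log d$ estimates suffice.

### 4.3 Boundaries and Other Limitations

Periodicity removes boundary effects, and we make no claim about them. The trade-offs in Theorems 1 and 3 concern linear smoothers only. The efficiencies in Table 1 are limits as $d\to\infty$, and we have not studied how quickly they are approached.

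## 5 Proofs

Write $s=\sigma+it$, $\langle t\rangle=2+|t|$ and $\beta=\log B$. Constants $c,C$ may depend on $k$, $Q$, the bounds in (A2) and fixed auxiliary parameters. Unless stated otherwise, they do not depend on $d$, $n$, $B$ or $t$, and $d$ is large.

Let $\kappa_d$ be $(2\pi)^{-d}$ times the volume of the unit ball. Then $\kappa_d^{2/d}\le e/(2\pi d)$, and the ratio of the two sides tends to one. By (2.1) and (2.3),

$$\rho(b)\asymp\min(1,b),\qquad\rho(b')/\rho(b)\to1\ \text{ whenever }b'/b\to1. \tag{5.1}$$

By concavity, $D\gamma(2t/D)$ is nondecreasing in $D$.

For a radial $L\in L^1(\mathbb R^d)$ define

$$M(s)=\int_0^\infty\ell(u)u^{s-1}du,\qquad W(s)=\int L(x)\Big(\frac{2d}{|x|^2}\Big)^sdx,\qquad G(s)=\Big(\frac2d\Big)^s\frac{\Gamma(d/2)\Gamma(s)}{\Gamma(d/2-s)}.$$

The bias and the total weight will bound $M$ near the line $\sigma=0$. The variance will bound it near the line $\sigma=d/4$.

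**Lemma 1.**

(i) If $0<\sigma<(d-1)/4$ and the integral $W(s)$ converges absolutely, then $M(s)=G(s)W(s)$.

(ii) For $\sigma$ in a fixed bounded interval, $-\log|sG(s)|\le d\gamma(2t/d)+O(\log\langle t\rangle)$, with equality when $\sigma\ge0$.

(iii) For $1\le\sigma\le d/8$, we have $|G(s)|\le\Gamma(\sigma)/\{1+t^2/(\sigma+1)^2\}$.

**Proof.** The spherical mean of $e^{i\xi^Tx}$ is $\Omega(|\xi||x|)$, where $\Omega(r)=\Gamma(d/2)(2/r)^{d/2-1}J_{d/2-1}(r)$. Weber's integral (Watson, 1944, §13.24) states that

$$\int_0^\infty\Omega(\sqrt u)\,u^{s-1}du=\frac{4^s\Gamma(d/2)\Gamma(s)}{\Gamma(d/2-s)},$$

and it converges absolutely for $0<\sigma<(d-1)/4$. Fubini's theorem gives (i).

Put $\phi(y)=\frac12\log(1+t^2/y^2)$, which decreases in $y>0$. The product formula for $\Gamma$ gives

$$|\Gamma(y+it)|=\Gamma(y)\exp\Big\{-\sum_{j\ge0}\phi(y+j)\Big\}. \tag{5.2}$$

The sum exceeds $\int_y^\infty\phi$ by an amount between $0$ and $\phi(y)$. Also $\int_0^1\phi\le\phi(1)+1$ and $\int_0^{d/2}\phi=d\gamma(2t/d)$. Taking $y=1$ and $y=d/2$ proves (ii) for $\sigma=0$.

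For other bounded $\sigma$, Stirling's formula gives $|\Gamma(d/2-s)/\Gamma(d/2-it)|\asymp|d/2-it|^{-\sigma}$. It also gives $|\Gamma(1+it)/\Gamma(1+s)|\le\langle t\rangle^C$, with the lower bound $\langle t\rangle^{-C}$ when $\sigma\ge0$. This proves (ii).

For (iii), apply (5.2) with $y=\sigma$ and $y=d/2-\sigma$. Since $\sigma+2\le d/2-\sigma$, the first sum exceeds the second by at least $2\phi(\sigma+1)$. Finally, $\Gamma(d/2)/\Gamma(d/2-\sigma)\le(d/2)^\sigma$. ∎

The next function is used in both the lower and the upper bound. For large $D$ and $\beta$, put $q(\tau)=\{\gamma(\tau)-\beta/D\}_+$ and

$$H(z)=\int_{-\infty}^\infty\frac{q(\tau)\sin2\pi z}{\cosh2\pi\tau-\cos2\pi z}\,d\tau,\qquad\Theta(s)=DH(2s/D)+s\log\rho(\beta/D).$$

**Lemma 2.** The function $\Theta$ is analytic in the strip $0<\sigma<D/4$ and in the disc $|s|\le\beta/4$. In the strip, $D\operatorname{Re}H(2s/D)$ is the Poisson integral of the boundary values $\{D\gamma(2t/D)-\beta\}_+$ on the left edge and $0$ on the right edge. Moreover:

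(i) $\Theta(0)=0$, and $|\Theta'(s)|\le C|s|^2/\beta^2$ for $|s|\le\beta/4$.

(ii) $\operatorname{Re}\Theta(s)\ge\Theta(\sigma)\ge\sigma\log\rho(\beta/D)$ in the strip.

(iii) For $\sigma>0$ in a fixed bounded interval, $\operatorname{Re}\Theta(s)=\{D\gamma(2t/D)-\beta\}_++O(\log\langle t\rangle)$.

**Proof.** The factor multiplying $q$ in $H$ is $\frac12\{\cot\pi(z-i\tau)+\cot\pi(z+i\tau)\}$. Hence $H$ is analytic for $0<\operatorname{Re}z<\frac12$, and also for $|\operatorname{Im}z|<\tau_*$, where $\tau_*=\tau_{\beta/D}\ge\beta/D$. Since $q$ is even,

$$\operatorname{Re}H(x+iy)=\int P_x(\tau)q(y+\tau)\,d\tau,\qquad P_x(\tau)=\frac{\sin2\pi x}{\cosh2\pi\tau-\cos2\pi x}.$$

Here $P_x$ is the Poisson kernel of the left edge of the strip $0<x<\frac12$. Its mass is $1-2x$.

(i) The function $H$ is odd. Integration by parts gives

$$2H'(0)=4\pi\int_0^\infty\frac{q(\tau)}{\sinh^2\pi\tau}d\tau=4\int_{\tau_*}^\infty\gamma'(\tau)(\coth\pi\tau-1)\,d\tau=-\log\rho(\beta/D).$$

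The third derivative of $\cot\pi w$ is $O(|\operatorname{Im}w|^{-4})$, and $q(\tau)\le|\tau|$. So $|H'''(z)|\le C\tau_*^{-2}\le CD^2/\beta^2$ for $|z|\le\tau_*/2$. Taylor's theorem gives (i).

(ii) Both $q$ and $P_x$ are even and nonnegative. The first increases in $|\tau|$ and the second decreases. Their convolution is therefore nonnegative and smallest at $y=0$.

(iii) We have

$$\operatorname{Re}H(x+iy)-H(x)-(1-2x)q(y)=\int P_x(\tau)\{q(y+\tau)-q(y)-q(\tau)\}\,d\tau.$$

The expression in braces is at most $2\min(|\tau|,|y|)$ in modulus, and $P_x(\tau)\le Cx/(x^2+\tau^2)$. So the integral is $O\{x\log(2+|y|/x)\}$. Put $x+iy=2s/D$ and multiply by $D$. The claim follows because $Dxq(y)=O(\log\langle t\rangle)$ and, by (i), $\Theta(\sigma)=O(1)$. ∎

Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put $\varphi_t(x)=\zeta(y)y^{-1-it}$, where $y=|x|^2/(2d)$.

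**Lemma 3.** Let $d\to\infty$. Let $L\in L^1\cap L^2$ be real and radial, with

$$|1-\ell(u)|\le\max(u,\tfrac12)^{k/2}\qquad\text{for all }u>0, \tag{5.3}$$

and define $V$ by $\|L\|_2^2=\kappa_dV^{d/2}$. Suppose that one of the following holds.

(a) $\beta\to\infty$ and $\|L\|_1\le e^\beta$.

(b) $\beta/d$ has a limit in $(0,\infty)$, and $|\int L\varphi_t|\le e^\beta\langle t\rangle^k$ for all real $t$.

Then $V\ge\{1-o(1)\}/\rho(\beta/d)$.

**Proof.** By Plancherel's theorem,

$$V^{d/2}=\frac d2\int_0^\infty\ell(u)^2u^{d/2-1}du\ge cd^{-2}. \tag{5.4}$$

The inequality uses (5.3) on $[1-2/d,1-1/d]$. Thus $V\ge1-o(1)$, which is the claim when $\beta/d\to\infty$. Passing to subsequences, we may assume that $\beta/d$ is bounded and that $V\le1/\rho(\beta/d)$. Then $v=d/(2e^2V)\ge c\beta\to\infty$.

*Step 1: two bounds on the left edge.* The volume of $\{|x|^2\le2dv\}$ multiplied by $\|L\|_2^2$ is at most $(2e^2vV/d)^{d/2}=1$. The Cauchy–Schwarz inequality therefore gives

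$$\int_{|x|^2\le2dv}|L(x)|\Big(\frac{2d}{|x|^2}\Big)^\sigma dx\le\sqrt2\,v^{-\sigma},\qquad0\le\sigma\le d/8. \tag{5.5}$$

We claim that

$$|W(1+it)|\le3e^\beta\langle t\rangle^k,\qquad\int_0^\infty|\ell(u)|\,du\le C. \tag{5.6}$$

In case (b), the first bound follows from the hypothesis and (5.5). Since $V$ is bounded in this case, the second follows from (5.3) on $(0,2V)$, and from (5.4) and the Cauchy–Schwarz inequality on $(2V,\infty)$.

In case (a), (5.5) gives $|W(s)|\le3e^\beta v^{-\sigma}$ for $0\le\sigma\le d/8$, which includes the first bound. For the second, take $\sigma=\min(\beta,d/8)\asymp\beta$. Mellin inversion and parts (i) and (iii) of Lemma 1 give

$$|\ell(u)|\le\tfrac32e^\beta(\sigma+1)\Gamma(\sigma)(uv)^{-\sigma}\le3e^\beta\{\sigma/(uv)\}^\sigma\le(C/u)^\sigma.$$

Use this for $u>C$ and (5.3) for $u\le C$. This proves (5.6).

*Step 2: harmonic majorization.* Put $D=d-8$. By (5.6) and Lemma 1,

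$$\log|M(1+it)|\le C\log\langle t\rangle-\{D\gamma(2t/D)-\beta\}_+ .$$

In the strip $1\le\sigma\le d/4-1$, which has width $D/4$, split the integral defining $M$ at $u=1$. Then (5.3), (5.4) and the Cauchy–Schwarz inequality give $|M(s)|\le2+V^{d/4}\le CdV^{d/4}$.

The logarithm of the modulus of a bounded analytic function in a strip is at most the Poisson integral of its boundary values. Apply this to $M(s)/(s+1)^C$ at the point $1+r+it$, where $r=\sqrt\beta$. The right edge has harmonic measure $4r/D$ there. By Lemma 2, $\operatorname{Re}\Theta(r+it)\ge\Theta(r)=o(1)$. Therefore

$$|M(1+r+it)|\le C(r+\langle t\rangle)^C\Big\{\rho(\beta/D)\,(Cd)^{4/D}\,V^{d/D}\Big\}^r. \tag{5.7}$$

Since $\frac12\le V\le Cd$, the expression in braces equals $\{1+o(1)\}\rho(\beta/d)V$ by (5.1).

*Step 3: testing just below $u=1$.* Fix a small $\eta>0$ and a smooth nonzero $\chi\ge0$ supported in $[e^{-2\eta},e^{-\eta}]$. By (5.3),

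$$\int\ell(u)u^{r}\chi(u)\,du\ge ce^{-2\eta r}.$$

By Parseval's identity, the left side is the integral of $M(1+r+it)$ against a fixed rapidly decreasing function of $t$. By (5.7) it is at most $Cr^C[\{1+o(1)\}\rho(\beta/d)V]^r$. Take $r$-th roots, let $d\to\infty$, and then let $\eta\to0$. ∎

**Lemma 4.** Let $\epsilon\in(0,1)$, $d\to\infty$ and $B\to\infty$. For large $d$ there is a real radial kernel $L$ that satisfies (3.1) with $V=(1+\epsilon)/\rho(b)$, and for which

$$\int|L(x)|\Big\{1+\Big(\frac{|x|^2}{2d}\Big)^{k/2}\Big\}dx$$

is finite and at most $B/2$.

**Proof.** Fix $b_0$ with $\rho(b_0)>(1+\epsilon)^{-1/2}$. In this proof take $\beta=\beta_1-\sqrt{\beta_1}$, where $\beta_1=\min(\log B,b_0d)$. Fix a small $\eta>0$, and put $p=k+2$ and $D=d+4(p+2)$. Define

$$\Delta(s)=(1+\eta s/\beta)^{-\beta},\qquad F(s)=\Delta(s)e^{\Theta(p)-\Theta(s+p)},\qquad\ell(u)=\frac1{2\pi i}\int_{\sigma=1/2}F(s)u^{-s}\frac{ds}s. \tag{5.8}$$

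The function $F$ is analytic for $-p<\sigma<d/4+2$, is real on the real axis, and has $F(0)=1$. Throughout this strip,

$$|\Delta(s)|\le C\delta(t),\qquad\delta(t)=(1+\eta^2t^2/\beta^2)^{-\beta/2}.$$

For each fixed $C$, the integral of $\langle t\rangle^C\delta(t)$ is at most a fixed power of $\beta$, and its part over $|t|>\beta^{3/5}$ tends to zero. Together with Lemma 2(ii), this decay justifies the shifts of contour in (5.8).

*Bias.* Let $\ell_0$ be defined like $\ell$, with $\Delta$ in place of $F$. Then $\ell_0(u)=\Pr(e^{-\eta Z}>u)$, where $Z$ is a gamma variable with shape $\beta$ and mean one. By Markov's inequality,

$$0\le1-\ell_0(u)\le\Delta(-k/2)\,u^{k/2}=\{e^{\eta k/2}+o(1)\}u^{k/2}.$$

The function $(F-\Delta)/s$ has no pole at zero. Consider it on the lines $\sigma=0$ and $\sigma=-k/2$. For $|t|\le\beta^{3/5}$ it is $O(\langle t\rangle^2/\beta^2)$, by Lemma 2(i). For larger $|t|$ it is $O\{\langle t\rangle^C\delta(t)\}$, by Lemma 2(iii). Its $L^1$ norm on both lines therefore tends to zero, and so

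$$|\ell(u)-\ell_0(u)|\le o(1)\min(1,u^{k/2})$$

uniformly in $u$. For small $\eta$ this gives the first inequality in (3.1). It also gives $|\ell|\le2$.

*Variance.* Move the contour to $\sigma=d/4+1$. By Lemma 2(ii),

$$|\ell(u)|\le\beta^C\rho(\beta/D)^{-\sigma-p}u^{-\sigma}.$$

Both $\beta$ and $1/\rho(\beta/D)$ are $O(d)$. By (5.1) and the choice of $b_0$, the bound is at most $(V/u)^{d/4+1}$.

*Total weight.* Put $W_0(s)=F(s)/\{sG(s)\}$, which is analytic for $-k-1\le\sigma\le1$. Since $D\ge d$, Lemmas 1(ii) and 2(iii) give

$$|W_0(s)|\le e^\beta\langle t\rangle^C\delta(t)$$

in that strip. Let $\omega(y)=(2\pi i)^{-1}\int_{\sigma=0}W_0(s)e^{-sy}ds$. Moving the contour to the two edges shows that

$$|\omega(y)|\le e^\beta\beta^C\min\{e^{-y},e^{(k+1)y}\}.$$

Let $L$ be the radial function for which the image of $L(x)dx$ under $x\mapsto\log(2d/|x|^2)$ is $\omega(y)dy$. The integral in the statement then equals

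$$\int|\omega(y)|(1+e^{-ky/2})\,dy\le Ce^\beta\beta^C\le B/2.$$

By Fourier inversion, this kernel has $W=W_0$ on the line $\sigma=\frac12$. By Lemma 1(i), it has $M(s)=F(s)/s$ there. Its radial Fourier transform is thus the function $\ell$ in (5.8). ∎

**Proof of Theorem 1.**

*Upper bound.* By Lemma 4 it suffices to prove (3.3) and to check the budget. Let $\Lambda$ be the periodized kernel in (3.2). Its Fourier coefficients are $\ell(h^2|\xi|^2)$ for $\xi\in2\pi\mathbb Z^d$. We have $\mathcal W(\check m_L)=\|\Lambda\|_1\le\|L\|_1$. By (3.1) and Parseval's identity, the integrated squared bias over $\mathcal S$ is at most $(1+\epsilon)^2Q^2h^{2k}$. The integrated variance is at most $C\|\Lambda\|_2^2/n$.

For $y\ge\pi^2d$, the number of $\xi\in2\pi\mathbb Z^d$ with $|\xi|^2\le y$ lies between $\kappa_d(\sqrt y-\pi\sqrt d)^d$ and $\kappa_d(\sqrt y+\pi\sqrt d)^d$. Since $\lambda_n/d\to\infty$, it equals $e^{o(d)}\kappa_dy^{d/2}$ uniformly for $y\ge(1-\epsilon)\lambda_n$. Summation by parts with (3.1) gives

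$$\|\Lambda\|_2^2/n\le e^{o(d)}\kappa_d\{(1-\epsilon)\lambda_n\}^{d/2}/n\le e^{o(d)}(1-\epsilon)^{d/2}n^{-2k/(d+2k)}=o(R^*). \tag{5.9}$$

This proves (3.3).

*Lower bound.* Suppose that, for some $\theta<1$ and along a subsequence, a linear smoother has $\mathcal W\le B$ and maximal risk over $\mathcal H$ at most $\bar R=\theta R^*\rho(b)^{-k}$. We reduce it to a radial kernel and apply Lemma 3.

*Step 1: a kernel on the torus.* Define a signed measure $\Lambda$ by

$$\int\psi\,d\Lambda=\int\mathrm E\sum_iw_i(x)\psi(X_i-x)\,dx.$$

Taking $m=0$ shows that $\int\mathrm E\sum_iw_i^2\,dx\le C\bar R$. For every design, $\int\sum_i\psi(X_i-x)^2dx=n\|\psi\|_2^2$. By the Cauchy–Schwarz inequality, $\Lambda$ has a density, and

$$\|\Lambda\|_1\le B,\qquad\|\Lambda\|_2^2\le Cn\bar R.$$

The class $\mathcal H$ is translation invariant. Take the bias of the smoother for $m(\cdot-a)$ at the point $x+a$, and average over $a\in\mathbb T^d$. The result is $\int m(x+z)\Lambda(z)dz-m(x)$. Let $m_\xi$ be the Fourier coefficients of $m$, and put $\widehat\Lambda(\xi)=\int e^{i\xi^Tz}\Lambda(z)dz$. Jensen's inequality gives

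$$\sum_\xi|m_\xi|^2|1-\widehat\Lambda(\xi)|^2\le\bar R\qquad\text{for all }m\in\mathcal H. \tag{5.10}$$

*Step 2: a radial kernel.* Extend $\Lambda$ periodically, and set $L_0=\Lambda\varpi$ with $\varpi(x)=\prod_j\{\sin(\pi x_j)/(\pi x_j)\}^2$. The integer translates of $\varpi$ sum to one, so $\|L_0\|_1=\|\Lambda\|_1$ and $\|L_0\|_2\le\|\Lambda\|_2$.

The Fourier transform of $\varpi$ is $\prod_j(1-|\xi_j|/2\pi)_+$. Hence that of $L_0$ at $\xi\in\mathbb R^d$ is $\mathrm E\widehat\Lambda(\tilde\xi)$. Here $\tilde\xi$ is obtained by rounding each coordinate of $\xi$, independently and without bias, to a neighbouring point of $2\pi\mathbb Z$.

Let $L_1$ be the average of $L_0$ over rotations, with transform $\ell_1(|\xi|^2)$. Averaging increases neither norm.

*Step 3: test functions.* Fix $\epsilon>0$. We first find an integer $J$ and a smooth $2\pi$-periodic function $\Psi$ on $\mathbb R^J$ with two properties: $\sup\|\nabla^k\Psi\|\le1$, and the squared moduli of its Fourier coefficients at the $2J$ signed unit vectors sum to at least $1-\epsilon$.

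Let $g(y)=\sqrt{2/J}\sum_j\cos y_j$ and $E(y)=\|\nabla^kg(y)\|^2$. For $1\le r\le k$ we have $\|\nabla^rg\|\le\sqrt2$ and $\|\nabla^rE\|=O(J^{-1/2})$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1+\eta]$ and to zero beyond $1+2\eta$. Put

$$\Psi_0=\chi(E)\,J^{1/4}\sin(J^{-1/4}g).$$

The chain and product rules give $\|\nabla^k\Psi_0\|\le\sqrt{1+2\eta}+O(J^{-1/4})$. For uniformly distributed $y$, the variable $E$ tends to one in probability and $g$ has bounded fourth moment. Since $|\Psi_0|\le|g|$, it follows that $\Psi_0-g\to0$ in mean square as $J\to\infty$. So $\Psi=\Psi_0/(1+2\eta)$ has both properties for small $\eta$ and large $J$.

Now let $\xi_1,\dots,\xi_J$ be a uniformly random orthogonal system of vectors of length $r$ in $\mathbb R^d$, and round them as in Step 2. The matrix with rows $\tilde\xi_j^T$ has operator norm at most $r'=r+2\pi\sqrt{Jd}$. Hence, for large $d$ and all $r$ and $y$,

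$$m(x)=Q\,(r')^{-k}\,\Psi(\tilde\xi_1^Tx+y_1,\dots,\tilde\xi_J^Tx+y_J)$$

belongs to $\mathcal H$. Insert it in (5.10) and average over $y$, which removes the cross terms between different Fourier coefficients of $\Psi$. Keep only the signed unit vectors, and average over the $\tilde\xi_j$. Jensen's inequality gives

$$(1-\epsilon)\,Q^2\,(r+2\pi\sqrt{Jd})^{-2k}\,|1-\ell_1(r^2)|^2\le\bar R\qquad\text{for all }r>0. \tag{5.11}$$

*Step 4: conclusion.* Put $\lambda=\alpha\rho(b)\lambda_n$, where $\alpha=(1+\epsilon)^{-2}\{(1-\epsilon)/\theta\}^{1/k}$, and choose $\epsilon$ so that $\alpha>1$. By (A3) and (5.1), $\lambda/d\to\infty$. Therefore (5.11) shows that $L(x)=\lambda^{-d/2}L_1(x/\sqrt\lambda)$ satisfies (5.3). Also $\|L\|_1\le B$.

With $V$ as in Lemma 3, we have $\kappa_d(\lambda V)^{d/2}\le Cn\bar R$. Raising this to the power $2/d$ gives $\lambda V\le\{1+o(1)\}\lambda_n$, that is,

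$$\rho(b)V\le\alpha^{-1}+o(1). \tag{5.12}$$

This contradicts Lemma 3(a), and proves (2.2).

*Arbitrary estimators.* The last assertion follows from the standard hypercube argument. Let $e_1,\dots,e_N$ be the real orthonormal trigonometric functions with frequencies $0<|\xi|^2\le\lambda=(1+\epsilon)\lambda_n$. Let $m=a\sum_j\pm e_j$, with independent uniform signs and $Na^2=Q^2\lambda^{-k}$. Then $m\in\mathcal S$.

The lattice count above gives $na^2\le e^{o(d)}(1+\epsilon)^{-d/2}\to0$. With normal errors, changing one sign changes the law of the data by at most $Cna^2$ in Kullback–Leibler divergence. Each coefficient therefore has Bayes risk $\{1-o(1)\}a^2$, and the total is $\{1-o(1)\}(1+\epsilon)^{-k}R^*$. The matching upper bound is (2.2) with $B=\infty$. ∎

**Proof of Theorem 2.** Put $L(z)=\sum_jc_jK(z-z_j)$. We first show that, for fixed $d$ and uniformly over $m\in\mathcal S$,

$$\mathrm E\int(\widetilde m-m)^2=\Big\|\int L(z)m(\cdot+hz)dz-m\Big\|_2^2+\frac{\|L\|_2^2}{nh^d}\int\frac\nu f+o(h^4), \tag{5.13}$$

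and that $\mathcal W(\widetilde m)\to\|L\|_1\le\sum|c_j|$. In proving these two facts, constants may depend on $d$ and on the combination.

Let $S=\int K(z)(1,z^T)^T(1,z^T)dz$. Its first row is $(1,0,\dots,0)$. By Bernstein's inequality and the continuity of $f$, there is for each $x$ an event on which the following hold:

- each $S_n(x+hz_j)$ is within $o(1)$ of $f(x)S$;
- at most $O(nh^d)$ design points lie within distance $Ch$ of $x$.

The complement of this event has probability at most $e^{-n^c}$, uniformly in $x$, even conditionally on one design point. The weights are always bounded by a power of $n$, so the complement is negligible. On the event,

$$w_i(x)=\frac1{nh^d}\Big\{\frac{L(Z_i)}{f(x)}+o(1)\mathbf 1(|Z_i|\le C)\Big\}.$$

This gives the limit of $\mathcal W$ and the variance term in (5.13).

On the same event the weights reproduce affine functions. The conditional bias is therefore $\sum_iw_i(x)\,r_x(Z_i)$, where $r_x(z)=m(x+hz)-m(x)-hz^T\nabla m(x)$. Taylor's formula gives $\int r_x(z)^2dx\le Ch^4$ for $|z|\le C$. By the Cauchy–Schwarz inequality, the $o(1)$ part of the weights contributes $o(h^4)$ in integrated mean square. The main part has integrated variance $O\{h^4/(nh^d)\}$. Its mean is $\int L(z)r_x(z)dz$, up to an error of $o(h^2)$ in $L^2(dx)$. This proves (5.13).

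(i) The upper bound on the efficiency follows from Theorem 1 with budget $2B$, applied with sufficiently large $n=n_d$, and from (5.1).

For attainment, let $L^*$ be the kernel of Lemma 4. Work in the Banach space $L^2\cap L^1\{(1+|z|^2)dz\}$. As $a_1=\dots=a_d\to0$, the convolution $K*L^*$ tends to $L^*$. For fixed $K$, this convolution is a limit of finite sums $\sum_jc_jK(\cdot-z_j)$, where $c_j$ is the integral of $L^*$ over a small cube centred at $z_j$. Take the cubes disjoint and placed symmetrically about the origin, and normalize so that $\sum c_j=1$.

We obtain combinations with $\sum|c_j|\le B$ whose kernels $L$ are even and arbitrarily close to $L^*$. The Fourier transforms of $L$ and $L^*$ differ by at most $\frac12|\xi|^2\int|L-L^*||z|^2dz$.

Choose $h$ as in (3.2). For a close enough approximation, the first term in (5.13) is at most $(1+2\epsilon)^2Q^2h^4$. By (3.1), $\|L^*\|_2^2\le Cd\kappa_dV^{d/2}$, so the second term is at most $Cd(1-\epsilon)^{d/2}n^{-4/(d+4)}$. This is negligible relative to $R^*$ for large $d$. Since $\epsilon$ is arbitrary, (i) follows.

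(ii) Here $L(z)=\prod_jL_j(z_j)$ with $\int L_j=1$. After rescaling we may take $h=n^{-1/(d+4)}$. Let $r=\liminf_nh^{-4}R(\widetilde m)$, which we may assume finite.

Apply (5.13) to $m(x)=Q(h/\omega_n)^2\cos(\omega_nx_j/h)$, where $\omega_n/h\in2\pi\mathbb Z$ and $\omega_n\to\omega>0$. This gives $r\ge Q^2|1-\widehat L_j(\omega)|^2/(2\omega^4)$. Hence $|\widehat L_j(\omega)|\ge\frac12$ for $|\omega|\le\omega_0=\{Q^2/(8r)\}^{1/4}$, and so $\|L_j\|_2^2\ge\omega_0/(4\pi)$.

The variance term in (5.13) now gives $r\ge c\{\omega_0/(4\pi)\}^d$. Thus $r^{1+d/4}\ge c^{d+1}$, and $r$ is bounded below independently of $d$. Since $h^{-4}R^*=Q^2e^2/(2\pi d)^2$, the claim follows. ∎

**Proof of Theorem 3.** For the upper bound, use (3.2) with the kernel of Lemma 4 for the budget $e^{b'd}$, where $0<b'<b$. This kernel has a finite absolute moment of order $k$. By (3.1) it integrates to one and its moments of orders $1,\dots,k-1$ vanish. Taylor's formula bounds its pointwise bias over $\mathcal H$ by

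$$Qh^k\int|L(z)||z|^kdz\le Ce^{b'd}n^{-k/(d+2k)}.$$

Its pointwise variance is at most $C\|\Lambda\|_2^2/n=o(R^*)$, by (5.9). The constraint on $P$ therefore holds for large $d$. Apply (3.3), and let $b'\to b$ and $\epsilon\to0$.

For the lower bound, repeat Steps 1–4 in the proof of Theorem 1. The budget was used there only to bound $\|L\|_1$, which is still finite because $\|\Lambda\|_1\le\|\Lambda\|_2$. We again obtain (5.3) and (5.12). It remains to check condition (b) of Lemma 3.

Since $\varphi_t$ is radial,

$$\int L\varphi_t=\int_{\mathbb T^d}\psi_t\,d\Lambda,\qquad\psi_t(z)=\sum_{p\in\mathbb Z^d}\varpi(z+p)\,\varphi_t\{\sqrt\lambda\,(z+p)\}.$$

We have $|\psi_t|\le2$. Each partial derivative of $\varphi_t(\sqrt\lambda\,\cdot)$ of order at most $k$ is bounded by $C\langle t\rangle^k(\lambda/d)^{k/2}$. For each partial derivative $\partial$ of order at most $k$, the product form of $\varpi$ gives $\sum_p|\partial\varpi(z+p)|\le C$. Hence $\|\nabla^k\psi_t\|\le C\langle t\rangle^k\lambda^{k/2}$.

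The real and imaginary parts of $\psi_t(\cdot-x)$, divided by $C\langle t\rangle^k\lambda^{k/2}$, thus belong to $\mathcal H$ for every $x$. The bias of the smoother at $x$ for each of these functions is at most $P(\check m)^{1/2}$ in modulus. Integrating over $x$ gives

$$\Big|\int\psi_t\,d\Lambda\Big|\le2+C\langle t\rangle^k\lambda^{k/2}P(\check m)^{1/2}\le Cd^{k/2}e^{bd}\langle t\rangle^k.$$

So Lemma 3(b) applies with $\beta=bd+k\log d$, and contradicts (5.12). ∎
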